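# Tight Calipers in Matched Observational Studies with Continuous Treatments: A Dimension-Free Threshold and Near-Exact Randomization Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dose assignment discrepancy caliper of Frazier, Heng and Zhou admits a pair only if the two ways of distributing its doses have comparable probabilities. We ask how tight this caliper can be before individuals or dose contrast must be given up. We assume $N$ independent doses, no unmeasured confounding, and a known generalized propensity score. Let $\varepsilon\le1$ be the caliper's width on the log-odds scale, and let $B$ bound the integral of the pointwise maximum of the $N$ dose densities. If $N\varepsilon/B^2\to\infty$, all but a vanishing fraction of individuals can be paired within the caliper. With bounded second moments, the expected dose contrast per individual also comes within $o(1)$ of the most that any as-if randomized design can offer. The number of covariates plays no role, and neither smoothness nor positivity is needed. For $B\ge3$, the condition is necessary in the worst case. A tight caliper does not by itself remove bias. However, if $N\varepsilon/(B^2\log N)\to\infty$, a sequential matching procedure attains these guarantees and produces data within total variation distance $1/N$ of a paired randomized experiment. The results concern rates, and our constants are large.

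## 1 Introduction

With a binary treatment, a caliper on the propensity score makes matched individuals almost equally likely to be the treated one. Such a caliper can be narrow because the score is a scalar, however many covariates there are (Rosenbaum and Rubin, 1983, 1985). With a continuous treatment, the corresponding object is an entire conditional density. Non-bipartite matching therefore relies on a covariate distance, or on a model in which the density depends on the covariates through a low-dimensional index (Lu et al., 2001; Imai and van Dyk, 2004). Matching on a scalar separately at each dose needs no such model, but it does not produce disjoint, as-if randomized pairs (Hirano and Imbens, 2004; Yang et al., 2016; Wu et al., 2024).

Covariate distances, in turn, are limited by dimension. Even for binary treatments, inexact matching can invalidate paired tests (Guo and Rothenhäusler, 2023). Jin (2026) shows that, under smoothness and overlap conditions, unadjusted inference after optimal quadratic matching is valid with up to three continuous covariates and can fail with four. Frazier, Heng and Zhou (2024) introduced a different tool for continuous treatments: a caliper that compares two individuals only at the two doses they actually received. To our knowledge, it has not been asked how tight this caliper can be.

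### 1.1 Motivation: Choosing the Threshold in a Social Distancing Study

Frazier et al. form 1,211 pairs of U.S. counties, with a caliper that allows assignment probabilities between $0.1$ and $0.9$. On these pairs, the conventional and bias-corrected estimates of the effect of social distancing are $-137$ and $362$, although both confidence intervals contain zero. The discrepancies that survive the caliper are thus large enough to change the sign of the estimate.

Requiring probabilities near $1/2$ would make the two estimators agree. One might expect this to demand nearly identical dose densities, which are scarce when there are many covariates. The apparent alternative is to pair nearly identical doses, which carry little information. We show that, in large samples, neither sacrifice is necessary.

### 1.2 Our Contributions

Throughout, doses are independent, there is no unmeasured confounding, and the generalized propensity score is known. This is the oracle setting of the theory in Frazier et al.

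For the matching stage, we determine the order of the tightest feasible caliper. In the worst case it is $B^2/N$ on the log-odds scale, where $B\ge3$ bounds the integral of the largest dose density (Theorem 1). For bounded $B$, this is the spacing of $N$ scalar scores, although no scalar balancing score need exist. In contrast, pairs chosen without looking at the doses can be limited to a width of order $1/\log N$ (Proposition 2).

For the inference stage, we give a procedure whose output is close in total variation to a paired randomized experiment, at the cost of a factor $\log N$ in the width (Theorem 2). Conventional paired inference then applies without weights. Some such procedure is needed, because optimal calipered matching can be inconsistent even when every pair has assignment probability exactly $1/2$ (Proposition 3).

Several ingredients come from earlier work. Lechner (2001) observed that comparing two fixed treatment levels requires only one scalar score. Here that score changes from pair to pair with the realized doses. Pashley et al. (2021) and Pimentel and Huang (2024) noted that treatment-dependent matching distorts the randomization distribution. Pimentel and Yu (2024) correct the test for this after binary matching on a univariate score, whereas we change the matching. Thams et al. (2023) use resampling with known weights to imitate a different sampling law. Our scan over candidates adapts ideas from greedy rejection sampling (Harsha et al., 2010), Alaei's (2014) online selection scheme, and the martingale analysis of online matching by Blikstad et al. (2024).

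## 2 Review of Calipered Non-Bipartite Matching and Randomization-Based Inference

### 2.1 Review of the Dose Assignment Discrepancy Caliper

Individual $n=1,\dots,N$ has fixed covariates $\mathbf x_n$, fixed potential outcomes $Y_n(z)$, and a real-valued dose $Z_n$. Write $f_n(z)=f(z\mid\mathbf x_n)$ for the generalized propensity score, a finite Borel density. If individuals $i$ and $j$ are paired in advance, the log-odds of their observed assignment against the exchanged one is

$$
L_{ij}=\log\frac{f_i(Z_i)f_j(Z_j)}{f_i(Z_j)f_j(Z_i)} .
$$

The two assignments have probabilities $p_{ij}=1/(1+e^{-L_{ij}})$ and $1-p_{ij}$. The caliper with threshold $\xi$ requires both to be at least $\xi$. Writing $\xi=1/(1+e^{\varepsilon})$, a pair *passes the caliper of width $\varepsilon$* when $|L_{ij}|\le\varepsilon$. In that case $|p_{ij}-1/2|\le\varepsilon/4$. Optimal calipered matching minimizes total covariate distance, with a large penalty $M$ for each pair that fails.

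### 2.2 Review of Randomization-Based Estimation and Inference

A *matching rule* uses the covariates, the doses and possibly random numbers to choose disjoint pairs. It may leave individuals unmatched. For a pair, let $z^*\le z^{**}$ be its doses, and let $V$ be the outcome at the higher dose minus the outcome at the lower dose. The *total dose contrast* is $G=\sum_{\rm pairs}(z^{**}-z^*)$. The sample average treatment effect (Baiocchi et al., 2010), its conventional Neyman estimator, and its oracle bias-corrected estimator are

$$
\lambda=\frac{1}{2G}\sum_{n\text{ matched}}\{Y_n(z^{**})-Y_n(z^*)\},\qquad
\widehat\lambda_N=\frac1G\sum_{\rm pairs}V,\qquad
\widehat\lambda_*=\frac1G\sum_{\rm pairs}\frac{V}{2p_{ij}} .
$$

The *matched data* are the pairs together with the dose of each member. We call a law for these data a *paired experiment* if, given the pairs and their unordered doses, the assignments within pairs are independent fair coin flips.

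## 3 Our Results on Tight Calipers

We use two conditions. Let $\bar f=\max_n f_n$.

**Condition 1 (Independent, Unconfounded Doses).** Given the covariates and potential outcomes, $Z_1,\dots,Z_N$ are independent with known densities $f_1,\dots,f_N$.

**Condition 2 (Integrable Envelope).** $\int\bar f(z)\,dz\le B$.

Necessarily $B\ge1$. For densities bounded by $C$ on $[0,1]$, we can take $B=C$. For normal densities with standard deviation $\sigma$ and means in an interval of length $l$, we can take $B=1+l/(\sigma\sqrt{2\pi})$, regardless of how the means depend on the covariates. The densities may vanish and may have different supports.

### 3.1 Part One: The Tightest Feasible Caliper

Counting pairs is not enough, since a caliper can often be met by pairing almost equal doses. We therefore compare with an ideal exact match. Let $\mu_n$ be a median of $f_n$, and define

$$
\kappa_n(z,z')=2f_n(z)f_n(z')\,\mathbf 1\{(z-\mu_n)(z'-\mu_n)<0\}.
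$$

This is the density of the two doses when $n$ is paired with an exact copy whose dose falls on the other side of the median.

For a matching rule, let $\widetilde\kappa_n(z,z')$ be the sub-probability density of the event that $n$ is matched, has dose $z$, and has a partner with dose $z'$. The *loss* of the rule is

$$
\mathcal L=\frac1N\sum_{n=1}^N\iint(\kappa_n-\widetilde\kappa_n)_+ .
$$

**Proposition 1.** *Under Condition 1, the expected unmatched fraction of any rule is at most $\mathcal L$. Suppose also that $\sigma^2=N^{-1}\sum_n\mathbb E(Z_n-\mu_n)^2$ is finite, and put $G^*=\sum_n\mathbb E|Z_n-\mu_n|$. Then every rule satisfies*

$$
\mathbb EG\ge G^*-N\sigma\sqrt{\mathcal L},
$$

*and every rule whose matched data form a paired experiment satisfies $\mathbb EG\le G^*$.*

All proofs are in Appendix A. A small loss thus preserves the study population, the doses being compared, and essentially all the contrast available to an as-if randomized design.

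Let $\mathcal L^*(N,\varepsilon,B)$ be the infimum of the loss over rules whose pairs all pass the caliper, in the worst case over densities satisfying Condition 2.

**Theorem 1.** *Assume Condition 1, let $0<\varepsilon\le1$, and put $D=N\varepsilon/B^2$. Then*

$$
\mathcal L^*(N,\varepsilon,B)\le 60\,D^{-1/8}\quad(B\ge1),\qquad
\mathcal L^*(N,\varepsilon,B)\ge e^{-27D}\quad(B\ge3).
$$

*The lower bound holds even for the expected unmatched fraction. Hence, along any sequence with $B\ge3$, the worst-case loss tends to zero if and only if $N\varepsilon/B^2\to\infty$.*

The scale has a simple interpretation. In the worst case, each member's dose is plausible for the other with probability about $1/B$. What remains is a single scalar equation, $L_{ij}=0$, which holds to within $\varepsilon$ with probability of order $\varepsilon$. So $D$ is roughly the number of admissible partners per individual.

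For even $N$ and sufficiently large $M$, optimal calipered matching minimizes the number of failing pairs. Theorem 1 therefore shows that its expected fraction of failing pairs tends to zero when $D\to\infty$.

**Remark 1.** The order $1/N$ is needed even in a smooth one-covariate model. Take $f(z\mid x)\propto e^{xz}$ on $[0,1]$ and $x_n=n/N$. Then $|L_{ij}|=|x_i-x_j||Z_i-Z_j|$, so every passing pair has dose difference at most $N\varepsilon$. If $N\varepsilon\to0$, the contrast per individual vanishes.

### 3.2 Part Two: A Calipered Matching That Is Nearly a Paired Experiment

The construction has two steps. We first specify how often each pair should be formed at each two doses, symmetrically in who receives which dose. We then realize these frequencies from the observed doses.

Fix $\eta\in(0,1/10]$ and $T\ge0$, and set

$$
\rho=1-2\eta,\qquad H=\log(e/\eta),\qquad
\delta=\frac{\eta^5}{180H\{T+\log(12/\eta^5)\}},\qquad \omega=\frac8\delta .
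$$

Consider a pool $R$ of $m$ individuals and two doses $z<z'$. Give each $n\in R$ with $\kappa_n(z,z')>0$ the score

$$
s_n(z,z')=\log\frac{f_n(z')}{\bar f(z')}-\log\frac{f_n(z)}{\bar f(z)} .
$$

For each integer $k$, let $R_k(z,z')$ contain those with $k\varepsilon\le s_n<(k+1)\varepsilon$. Put

$$
W_k=\sum_{n\in R_k}\kappa_n(z,z'),\qquad F_k=e_k\bar f(z)\bar f(z'),
$$

where $e_k=e^{-k\varepsilon}$ for $k\ge0$ and $e_k=e^{(k+1)\varepsilon}$ for $k<0$. For distinct $i,j$ in the same class $R_k(z,z')$, define

$$
\pi_{ij}(z,z')=\pi_{ij}(z',z)=\frac{\kappa_i(z,z')\,\kappa_j(z,z')}{W_k+\omega F_k}.
$$

In all other cases, $\pi_{ij}=0$. The term $\omega F_k$ keeps the weights small in thinly populated classes. To account for the mass this removes, define for distinct $i,j\in R$

$$
\ell_j(z')=f_j(z')-\sum_{n\in R\setminus\{j\}}\int\pi_{nj}(z,z')\,dz,\qquad
h_{ij}(z,z')=\pi_{ij}(z,z')+\frac{f_i(z)\ell_j(z')}{m-1}.
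$$

Finally, let $y_{ij}(z,z')=h_{ij}(z,z')/\{f_i(z)f_j(z')\}$, with $0/0=0$.

Passing over a candidate reveals something about that candidate's dose. The procedure records this information in a function $w_j$ and compensates for it later. It also maintains a set $A_j$ of doses at which compensation is still safe.

> **Procedure 1.** Start with $R=\{1,\dots,N\}$, $w_n\equiv1$ and $A_n=\mathbb R$. While $|R|>\eta N$, carry out the following round.
>
> 1. Compute $\pi$, $h$ and $y$ for the current pool. Draw $i$ uniformly from $R$. With probability $\rho/w_i(Z_i)$ go to Step 2. Otherwise go to Step 3.
> 2. Set $r=1$. Visit the candidates $j\in R\setminus\{i\}$ in increasing order, and at each do the following.
>    - Put $a(v)=\rho\,y_{ij}(Z_i,v)\mathbf 1\{v\in A_j\}/r$ and $c=\int a(v)f_j(v)\,dv$.
>    - Select $j$ with probability $a(Z_j)/w_j(Z_j)$.
>    - Update $w_j\leftarrow(w_j-a)/(1-c)$, then $A_j\leftarrow A_j\cap\{w_j\ge1-\eta\}$, and $r\leftarrow r(1-c)$.
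>    - If $j$ was selected, record the pair $\{i,j\}$ with probability $\pi_{ij}(Z_i,Z_j)/h_{ij}(Z_i,Z_j)$, remove $j$ from $R$, and go to Step 3.
> 3. Remove $i$ from $R$.
>
> Return the recorded pairs.

**Theorem 2.** *Assume Conditions 1 and 2. Let $0<\varepsilon\le1$, $0<\eta\le1/10$ and $T\ge0$ satisfy*

$$
N\varepsilon/B^2\ge10^5(1+T)\,\eta^{-8}.\tag{1}
$$

*Then Procedure 1 is well defined and has the following properties.*

*(a) Every returned pair passes the caliper of width $\varepsilon$.*

*(b) Its loss is at most $14\eta$.*

*(c) The law of its matched data is within total variation distance $Ne^{-T}$ of a paired experiment.*

Take $T=2\log N$. If $N\varepsilon/(B^2\log N)\to\infty$, we can let $\eta\to0$ while keeping the distance at most $1/N$. Thus the inferential guarantee costs at most a logarithmic factor over the feasibility threshold.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold for the returned pairs, with $\alpha\in(0,1)$.*

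*(a) Any level-$\alpha$ paired permutation test of Fisher's sharp null has size at most $\alpha+Ne^{-T}$.*

*(b) Any confidence interval for $\lambda$ computed from the matched individuals loses at most $Ne^{-T}$ of the coverage it has in the paired experiment of Theorem 2(c).*

*(c) If $|Y_n(z)|\le1$ for all $n$ and $z$, then the probability that $G>0$ and $|\widehat\lambda_N-\lambda|>2\sqrt{N\log(2/\alpha)}/G$ is at most $\alpha+Ne^{-T}$.*

*(d) Whenever $G>0$, we have $|\widehat\lambda_*-\widehat\lambda_N|\le(e^\varepsilon-1)\sum_{\rm pairs}|V|/(2G)$.*

These probabilities average over the doses and the randomness of the procedure. They are not conditional on the doses of unmatched individuals.

**Remark 2.** Suppose that estimates $\widehat f_n$ come from an independent sample, and condition on that sample. If $f_n/\Gamma\le\widehat f_n\le\Gamma f_n$, the upper bound in Theorem 1 holds for the *estimated* caliper, with $\Gamma B$ in place of $B$. Feasibility therefore does not require consistent estimation.

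Inference is more demanding. Suppose Procedure 1 is run with the $\widehat f_n$, and these satisfy Condition 2. Then the bound in Theorem 2(c) increases by at most the total variation distance between $\prod_nf_n$ and $\prod_n\widehat f_n$, as in Berrett et al. (2020). This term is typically small only when the auxiliary sample is much larger than $N$.

## 4 Analytical Examples: Limits of the Existing Designs

The first example shows that the rate in Theorem 1 depends on using the observed doses. No covariate distance or prespecified balancing score attains it in general.

**Proposition 2.** *For $N\ge2$, let $K=\lceil8\log N\rceil$. There are covariates $\mathbf x_n\in\{0,1\}^K$ and a generalized propensity score on $[0,1]$, with values in $[1/2,3/2]$ and $2\pi$-Lipschitz in the dose, with the following property. Under Condition 1, every pair chosen independently of the doses fails the caliper of any width $\varepsilon<1/(3K)$ with probability at least $1/24$.*

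The second example shows that passing the caliper does not imply Theorem 2(c). The inferential results of Frazier et al. take $p_{ij}$ to be the assignment probability given the pairs. This can fail when the caliper itself determines the pairs.

**Proposition 3.** *There is a sequence of studies with $N\to\infty$, two covariates and no treatment effect, satisfying Conditions 1 and 2 with $B=1.6$, with the following property. For every $\xi\in(1/17,1/2]$, optimal Mahalanobis matching with the true caliper and $M=\infty$ matches everyone and has $p_{ij}=1/2$ in every pair. Nevertheless, $\widehat\lambda_*=\widehat\lambda_N$ converges in probability to a constant below $-0.02$.*

## 5 Conclusion and Discussion

The dose assignment discrepancy caliper imposes one scalar constraint on a pair, whereas exact balance requires two functions to agree. With a known generalized propensity score, this gives a worst-case feasibility threshold of order $B^2/N$, free of the covariate dimension. Widening the caliper by a further logarithmic factor also permits conventional randomization inference.

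Procedure 1 is a theoretical construction. It requires numerical integration, condition (1) is far from practical sample sizes, and we have not evaluated it numerically. It also does not seek covariate similarity within pairs. We do not know whether the factor $\log N$ is necessary, or what the exact decay of $\mathcal L^*$ in $D$ is. Comparable inferential guarantees with a score estimated on the same sample remain open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Since $\kappa_n$ has mass one, $\mathbb P(n\text{ unmatched})=\iint(\kappa_n-\widetilde\kappa_n)\le\iint(\kappa_n-\widetilde\kappa_n)_+$.

On the support of $\kappa_n$, we have $|z-z'|=|z-\mu_n|+|z'-\mu_n|$, and both marginals of $\kappa_n$ equal $f_n$. Therefore $G^*=\frac12\sum_n\iint|z-z'|\kappa_n$. Also, $\mathbb EG=\frac12\sum_n\iint|z-z'|\widetilde\kappa_n$. Since $(\kappa_n-\widetilde\kappa_n)_+\le\kappa_n$, the Cauchy–Schwarz inequality gives

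$$
G^*-\mathbb EG\le\frac12\sum_n\iint\{|z-\mu_n|+|z'-\mu_n|\}(\kappa_n-\widetilde\kappa_n)_+\le\sqrt{N\sigma^2}\sqrt{N\mathcal L}.
$$

Let $S_n$ be $1$, $-1$ or $0$ according as $n$ has the higher dose in its pair, has the lower dose, or is unmatched. In a paired experiment $\mathbb ES_n=0$. Hence

$$
\mathbb EG=\sum_n\mathbb E(S_nZ_n)=\sum_n\mathbb E\{S_n(Z_n-\mu_n)\}\le G^*.\qquad\square
$$

### A.2 The Pair Weights

In Sections A.2–A.5 we work under the assumptions of Theorem 2. We have $\log(12/\eta^5)\le5H$ and $\eta H^2\le1.1$. Thus (1) implies

$$
N\ge N\varepsilon/B^2\ge80/(\delta\eta^2).\tag{2}
$$

**Lemma 1.** *Let $R$ be a pool of size $m>\eta N$, with all sums below taken over $R$. The weights $\pi_{ij}(z,z')$ are symmetric in $i,j$ and in $z,z'$, and are positive only at doses that pass the caliper. They satisfy $\sum_{j\ne i}\pi_{ij}\le\kappa_i$ and*

$$
\sum_{i\ne j}\iint\pi_{ij}\ge(1-\eta)m.\tag{3}
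$$

*Moreover, for all $z$ and $z'$,*

$$
\pi_{ij}(z,z')\le h_{ij}(z,z')\le\delta f_i(z)f_j(z'),\tag{4}
$$

$$
\sum_{i:\,i\ne j}\int h_{ij}(z,z')\,dz=f_j(z'),\qquad
\sum_{j:\,j\ne i}\int h_{ij}(z,z')\,dz'\le(1+\eta)f_i(z).\tag{5}
$$

*Proof.* Symmetry and $\sum_j\pi_{ij}\le\kappa_i$ follow from the definition. They imply $0\le\ell_j\le f_j$. Two members of one class have $|L_{ij}|=|s_i-s_j|<\varepsilon$ at the two doses concerned.

For $z<z'$ and $i,j\in R_k(z,z')$, possibly equal, we claim that

$$
f_i(z)f_j(z')\le F_k.\tag{6}
$$

If $k\ge0$, then $f_i(z)/\bar f(z)\le e^{-s_i}\le e_k$. If $k<0$, then $f_j(z')/\bar f(z')\le e^{s_j}\le e_k$. In either case the other ratio is at most one, which proves (6).

Now $\kappa_i\kappa_j=4f_i(z)f_j(z')f_j(z)f_i(z')$ within a class. Applying (6) to either $(i,j)$ or $(j,i)$ gives $\pi_{ij}(z,z')\le(4/\omega)f_i(z)f_j(z')$ for both orders of the doses. We have $4/\omega=\delta/2$, and $1/(m-1)\le\delta/2$ by (2). This proves (4).

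By (6), $\kappa_i\le2F_k$ on $R_k$. The mass lost in this class is therefore

$$
W_k-\sum_{i\ne j\in R_k}\pi_{ij}
=\frac{\omega F_kW_k+\sum_{i\in R_k}\kappa_i^2}{W_k+\omega F_k}\le(\omega+2)F_k .
$$

For $\varepsilon\le1$, we have $\sum_ke_k=2/(1-e^{-\varepsilon})\le4/\varepsilon$. Sum over classes and integrate over both doses. Using $\omega+2\le10/\delta$ and (2), we obtain

$$
\sum_j\int\ell_j=m-\sum_{i\ne j}\iint\pi_{ij}\le\frac{4(\omega+2)B^2}{\varepsilon}\le\frac{\eta^2N}{2}\le\eta(m-1).
$$

This gives (3) and the inequality in (5). The equality in (5) follows from the definition of $\ell_j$. $\square$

### A.3 The Law of One Round

Let $R_t$ be the pool at the start of round $t$, and let $m_t=|R_t|$. Let $\mathcal H_t$ record the identities and doses of the individuals already removed, together with the results of all earlier random decisions. Put $\gamma=\delta/\eta$, so that $\gamma\le\eta$ and $\gamma H\le1/2$.

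**Lemma 2.** *Throughout the procedure, $r\ge\eta$, $0\le a,c\le\gamma$ and $w_n\ge\rho$. Given $\mathcal H_t$, the doses in $R_t$ are independent with densities $w_nf_n$. The conditional sub-density that round $t$ draws $i$ and selects $j$, with $(Z_i,Z_j)=(z,v)$, is*

$$
\frac{\rho^2}{m_t}\,h_{ij}(z,v)\,\mathbf 1\{v\in A_j\},\tag{7}
$$

*where $A_j$ is taken at the start of the round.*

*Proof.* Visiting $j$ reduces $r$ by $rc\le\rho\int y_{ij}(Z_i,v)f_j(v)\,dv$. By (5), the total reduction in a round is at most $\rho(1+\eta)\le1-\eta$. Thus $r\ge\eta$, and (4) gives $a,c\le\gamma$.

At a dose in $A_j$, the update leaves $w_j\ge1-\eta-\gamma\ge\rho$. At any other dose, $a=0$ and $w_j$ does not decrease. All the probabilities in the procedure therefore lie in $[0,1]$.

We prove the statement about the densities by induction. Revealing $i$, $Z_i$ and the decision in Step 1 does not affect the other doses. When $j$ is visited, selection with $Z_j=v$ has sub-density

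$$
\{a(v)/w_j(v)\}\,w_j(v)f_j(v)=a(v)f_j(v),
$$

of total mass $c$. If $j$ is not selected, its conditional density becomes $(w_j-a)f_j/(1-c)$, as in the update. The decision involves no other unrevealed dose, so independence persists. If $j$ is selected, its dose is revealed and it leaves the pool.

Drawing $i$ and entering Step 2 with $Z_i=z$ has sub-density $\rho f_i(z)/m_t$. Given this event, the scan reaches $j$ with probability equal to the value of $r$ used at $j$. That value is determined by $\mathcal H_t$, $i$ and $z$. Multiplying these two factors by $a(v)f_j(v)$ gives (7). $\square$

### A.4 Few Doses Become Unavailable

Let $b_{j,t}=\int_{A_j^c}f_j$ after round $t$, with $b_{j,0}=0$. This is nondecreasing in $t$. There are at most $N$ rounds, and we leave all quantities unchanged once the procedure stops. Since the pool shrinks in each round,

$$
\sum_t\frac1{m_t}\le\log\frac1\eta+\frac1{\eta N}\le\log\frac1\eta+\frac14\le H.\tag{8}
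$$

Sums involving $m_t$ run over the rounds that are carried out.

**Lemma 3.** *We have*

$$
\Theta:=\mathbb E\sum_t\frac1{m_t}\sum_{j\in R_t}b_{j,t-1}\le\eta Ne^{-T}.
$$

We use Freedman's (1975) inequality. Suppose a martingale starts at zero, has increments bounded by $J$ in absolute value, and has conditional variances summing to at most $V_0$. Then it reaches $x>0$ with probability at most $\exp\{-x^2/(2V_0+2Jx)\}$.

*Proof.* Fix $j$ and a nonrandom dose $v$ with $f_j(v)>0$. Let $(a_t,c_t)$ be the values of $(a(v),c)$ when $j$ is visited in round $t$. Set both to zero if $j$ is not visited.

The probability $r$ of reaching $j$ cancels the denominator in $a$. Thus, when round $t$ is carried out and $j\in R_t$, the equality in (5) gives

$$
\mathbb E(a_t\mid\mathcal H_t)=\frac{\rho^2}{m_t}\mathbf 1\{v\in A_j\},\qquad
\mathbb E(c_t\mid\mathcal H_t)=\frac{\rho^2}{m_t}(1-b_{j,t-1}).\tag{9}
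$$

In particular, $\mathbb E(a_t-c_t\mid\mathcal H_t)\le b_{j,t-1}/m_t$.

Let $u_t=1-w_j(v)$ after round $t$, and put $\Pi_t=\prod_{s\le t}(1-c_s)$. The update reads $(1-c_t)u_t=u_{t-1}+a_t-c_t$. Hence

$$
\Pi_tu_t=\sum_{s\le t}\Pi_{s-1}(a_s-c_s).\tag{10}
$$

Consider the martingales

$$
X_t=\sum_{s\le t}\Pi_{s-1}\{a_s-c_s-\mathbb E(a_s-c_s\mid\mathcal H_s)\},\qquad
X'_t=\sum_{s\le t}\{c_s-\mathbb E(c_s\mid\mathcal H_s)\}.
$$

Their increments are bounded by $2\gamma$. Each conditional variance is at most $\gamma\,\mathbb E(a_s+c_s\mid\mathcal H_s)\le2\gamma/m_s$, so the variances sum to at most $2\gamma H$. By Freedman's inequality, each martingale reaches $\eta^2/6$ with probability at most

$$
\exp\left\{-\frac{\eta^4}{180\gamma H}\right\}=\frac{\eta^5e^{-T}}{12}=:\beta .
$$

Suppose that neither does. By (8) and (9), $\sum_sc_s\le\log(1/\eta)+1/2$. Since $-\log(1-c_s)\le(1+\gamma)c_s$ and $\gamma H\le1/2$, it follows that $\Pi_t\ge\eta/e>\eta/3$ for all $t$.

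Put $b_*=\eta^2/(6H)$. Let $\tau$ be the first $t$ with $b_{j,t}>b_*$, or $N$ if there is none. For $t\le\tau$, equations (8)–(10) give

$$
\Pi_tu_t\le X_t+Hb_*<\eta^2/3 .
$$

Hence $u_t<\eta$ for all $t\le\tau$, so $v$ still belongs to $A_j$ after round $\tau$.

This argument applies to every $v$ with $f_j(v)>0$. Integrating against $f_j$ gives $\mathbb Eb_{j,\tau}\le2\beta$.

We also have $b_{j,N}\le b_{j,\tau}/b_*$. Indeed, either $b_{j,\tau}>b_*$, in which case the right side exceeds one, or $\tau=N$. Consequently,

$$
\mathbb Eb_{j,N}\le2\beta/b_*=H\eta^3e^{-T}.
$$

By monotonicity of $b_{j,t}$ and (8), $\Theta\le NH^2\eta^3e^{-T}\le\eta Ne^{-T}$, because $\eta H\le1$. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

The procedure is well defined by Lemma 2. A recorded pair has $\pi_{ij}(Z_i,Z_j)>0$, so part (a) follows from Lemma 1.

*Part (c).* Define the *report* of a round to consist of the drawn individual, the selected individual if any, whether the pair was recorded, and the two doses if it was. Earlier reports determine the pool.

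Define a reference process for the reports, with the same stopping rule. Given a pool of size $m$, it has the following outcomes.

- It records $(i,j,z,v)$ with density $\rho^2\pi_{ij}(z,v)/m$.
- It draws $i$ and selects $j$ without recording with probability $\rho^2\iint(h_{ij}-\pi_{ij})/m$.
- For each $i$, it gives the rest of the mass $1/m$ to drawing $i$ and selecting nobody. This mass is nonnegative by (5).

In the reference process, the next pool does not depend on the reported doses. Given all reports with their doses omitted, the recorded dose pairs are therefore independent, with densities proportional to the corresponding $\pi_{ij}$. These densities are symmetric in the two doses. Hence the reference matched data form a paired experiment.

By (7), the actual law of a report given $\mathcal H_t$ differs from the reference law in one way only. The mass with $v\notin A_j$ is moved to the outcomes in which nobody is selected. By (5), the total variation distance between the two laws is

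$$
\frac{\rho^2}{m_t}\sum_{j\in R_t}b_{j,t-1}.
$$

By convexity, the distance given only the earlier reports is at most the conditional expectation of this quantity. Couple the processes round by round until they first differ. The probability that they ever differ is at most $\Theta\le Ne^{-T}$. The matched data are a function of the reports, which proves (c).

*Part (b).* By (3), (5) and (7), the conditional probability that round $t$ records no pair is at most

$$
1-\rho^2(1-\eta)+\frac1{m_t}\sum_{j\in R_t}b_{j,t-1}\le5\eta+\frac1{m_t}\sum_{j\in R_t}b_{j,t-1}.
$$

Such a round removes at most two individuals. There are at most $N$ rounds, and at most $\eta N$ individuals remain at the end. The expected number unmatched is thus at most $11\eta N+2\Theta$.

Individual $n$ can enter a pair by being drawn or by being selected. By (7) and Lemma 1,

$$
\widetilde\kappa_n\le C_n\kappa_n,\qquad C_n=2\rho^2\,\mathbb E\sum_t\frac{\mathbf 1\{n\in R_t\}}{m_t}.
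$$

If $n\in R_t$, it is removed in round $t$ with conditional probability

$$
\frac{1+\rho^2(1-b_{n,t-1})}{m_t}\ge\frac{2\rho^2-b_{n,t-1}}{m_t}.
$$

It is removed at most once, so $C_n\le1+\mathbb E\sum_t\mathbf 1\{n\in R_t\}\,b_{n,t-1}/m_t$. Hence $\sum_n(C_n-1)_+\le\Theta$. Finally,

$$
\iint(\kappa_n-\widetilde\kappa_n)_+=\mathbb P(n\text{ unmatched})+\iint(\widetilde\kappa_n-\kappa_n)_+\le\mathbb P(n\text{ unmatched})+(C_n-1)_+ .
$$

Summing over $n$ gives $N\mathcal L\le11\eta N+3\Theta\le14\eta N$. $\square$

*Proof of Corollary 1.* Potential outcomes are fixed, so the matched outcomes and $\lambda$ are functions of the matched data. Parts (a) and (b) then follow from Theorem 2(c).

For (c), condition in the paired experiment on the pairs and their unordered doses. There are at most $N/2$ variables $V$. They are independent, lie in $[-2,2]$, and have total mean $G\lambda$. Hoeffding's inequality bounds the probability of a deviation exceeding $x$ by $2e^{-x^2/(4N)}$. Now apply Theorem 2(c).

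Part (d) follows from $1/(2p_{ij})-1=(e^{-L_{ij}}-1)/2$. $\square$

### A.6 Proofs of Theorem 1 and Remark 2

*Upper bound.* Put $\eta=(10^5/D)^{1/8}$. If $\eta\le1/10$, Theorem 2 with $T=0$ gives loss at most $14\eta\le60D^{-1/8}$. Otherwise this bound exceeds one and is trivial.

*Lower bound.* Let $q=2B/3$. On the probability space $[0,1]$ with Lebesgue measure, take independent Borel random variables $f_1,\dots,f_N$. Let each be zero with probability $1-1/q$, and otherwise uniform on $[q/2,3q/2]$. Each has mean one, so it is a density on $[0,1]$. Also $\bar f\le B$.

Fix $i$. Drawing $Z_i$ from $f_i$ changes only the law of $f_i(Z_i)$. The values $f_j(Z_i)$, $j\ne i$, retain their original independent laws and are independent of $f_i(Z_i)$. The same holds for each other dose. Given $f_i(Z_i)$, the events that $\{i,j\}$ passes the caliper are therefore independent across $j$.

Passing requires $f_i(Z_j)>0$, which has probability $1/q$. Given $Z_j$ and $f_i(Z_i)$, it also requires that $f_j(Z_i)$ be positive, with its logarithm in a specified interval of length $2\varepsilon$. The logarithm of a uniform variable on $[q/2,3q/2]$ has density at most $3/2$. So this second event has probability at most $3\varepsilon/q$.

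Each candidate thus passes with probability at most

$$
x=\frac{3\varepsilon}{q^2}=\frac{27\varepsilon}{4B^2}\le\frac34 .
$$

Individual $i$ has no admissible partner with probability at least $(1-x)^N\ge e^{-4xN}=e^{-27D}$. Proposition 1 completes the proof. $\square$

*Proof of Remark 2.* For the first claim, use $\widehat f_n$ in place of $f_n$ in the scores $s_n$ only. Members of one class then pass the estimated caliper. Each score changes by at most $2\log\Gamma$, so (6) holds once $F_k$ is multiplied by $\Gamma^2$. The rest of the argument is unchanged, with $\Gamma^2B^2$ in place of $B^2$.

For the second claim, apply Theorem 2 to doses drawn from the $\widehat f_n$. Applying the same randomized rule to two dose laws cannot increase their total variation distance. (The rule may return no pairs if some $\widehat f_n(Z_n)=0$.) $\square$

### A.7 Proof of Proposition 2

By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{0,1\}^K$. We can therefore choose $N$ vectors greedily, any two of which differ in at least $K/4$ coordinates. Define

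$$
f(z\mid\mathbf x)=1+\frac{x_k}{K}\sin(2\pi Kz),\qquad z\in\left[\frac{k-1}{K},\frac kK\right],\quad k=1,\dots,K.
$$

This density has the stated bounds and Lipschitz constant.

For $i\ne j$, put $g=\log(f_i/f_j)$. On each interval where their covariates differ, $g\ge1/(3K)$ on at least a third of the interval, and $g\le-1/(3K)$ on at least another third. Each of these two level sets thus has length at least $1/12$, and probability at least $1/24$ under $f_i$.

Now $L_{ij}=g(Z_i)-g(Z_j)$. Whatever the sign of $g(Z_j)$, one of the two sets forces $|L_{ij}|\ge1/(3K)$. $\square$

### A.8 Proof of Proposition 3

Place clusters of six individuals at the vertices of translated copies of an equiangular hexagon, numbered cyclically. Sides $12,34,56$ have length $1$, and sides $23,45,61$ have length $1.1$. Put the cluster centers on a growing square grid with spacing $100$. By the rotational symmetries of the hexagon and the grid, the covariate covariance matrix is a multiple of the identity. Mahalanobis distance is thus proportional to Euclidean distance.

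Give individuals $1,4,5,6$ density $1.6$ on $[0,1/2)$ and $0.4$ on $[1/2,1]$. Give individuals $2,3$ the reverse. Two individuals with the same density always have $p_{ij}=1/2$. Two with different densities have $p_{ij}=1/2$ if their doses lie in the same half of $[0,1]$. Otherwise $p_{ij}\in\{1/17,16/17\}$, and the pair fails.

The matching $\{23,45,61\}$ always passes and costs $3.3$. The matching $\{12,34,56\}$ costs $3$. Every other matching of the cluster uses a diagonal and costs at least $3.8$.

Pairs between clusters are never optimal. There would be at least as many such pairs as clusters involved, and each would cost more than $97$. The optimum therefore uses $\{12,34,56\}$ on the event $E$ that both $12$ and $34$ pass, and uses $\{23,45,61\}$ otherwise. All its pairs have $p_{ij}=1/2$.

Let the outcome be one for individuals $1$ and $4$ and zero for the others, at every dose. Then $\lambda=0$. On $E$, the pairs $12$ and $34$ contribute mean zero to $\sum V$ by symmetry. Off $E$, individual $1$ contributes $\operatorname{sign}(Z_1-Z_6)$, whose unconditional mean is zero.

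Pair $34$ passes with probability $0.32$. The doses of pair $12$ are both in the lower half with probability $0.16$, and both in the upper half with probability $0.16$. In these two cases, $\operatorname{sign}(Z_1-Z_6)$ has conditional mean $-0.2$ and $0.8$, respectively. Hence

$$
\mathbb E\{\operatorname{sign}(Z_1-Z_6)\mathbf 1_{E^c}\}=-0.32\,(0.16)(0.8-0.2)=-0.03072 .
$$

Individual $4$ contributes the same amount. Clusters are independent and identically distributed, and each has mean dose contrast in $(0,3]$. By the law of large numbers, the limit of $\widehat\lambda_N$ is at most $-0.06144/3<-0.02$. $\square$
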